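# The Exact Approximation Threshold of Max-Min Power Control with Single-Stage Interference Cancellation

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

We study max-min power control in a network of $K$ links with arbitrary channel gains, where every receiver may decode and subtract one interfering signal. Karipidis, Yuan and Larsson showed that computing the best common signal-to-interference-plus-noise ratio (SINR) is NP-hard. We determine exactly how well it can be approximated. Fix rational levels $0<S\le T$, and suppose that a network supports the common SINR $T$. A solution with common SINR $S$ can be found in polynomial time if $T\ge S+S^2+S^3$, and finding one is NP-hard otherwise. Consequently, the max-min rate can be approximated within a factor of 3, and within no smaller constant unless P = NP. For any fixed number of cancellation stages above one, we show that the rate can be approximated within $O(K)$, whereas a factor of $K^{1-\epsilon}$ is NP-hard.

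*Index Terms*— Approximation algorithms, computational complexity, interference cancellation, linear programming, power control

#### 1. INTRODUCTION

When $K$ single-antenna links share a frequency channel, the transmit powers decide which rate all of them can sustain. If the receivers regard interference as noise, the best common SINR is found by bisection and linear programming (LP). Interference cancellation (IC) changes this picture. A weak interferer is tolerated and a strong one is removed, but one of intermediate strength may be impossible either to tolerate or to remove. The set of feasible powers is then no longer convex.

Karipidis, Yuan and Larsson [1] introduced max-min power control with *single-stage IC*, in which a receiver cancels at most one signal. They gave a mixed-integer formulation and showed, by a reduction from 3-satisfiability (3-SAT), that the feasibility problem is NP-complete. The journal paper [2] treats complexity and exact solution under successive IC. The closely related link activation problem with IC is also NP-hard [3]. The choice of decoding orders for max-min fairness is studied in [4], and inapproximability results for max-min allocation over several channels appear in [5]. To our knowledge, the approximability of the problem in [1] has remained open.

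We settle this question for general gain matrices, which is the setting of the theorem in [1]. The answer is governed by the polynomial
$$\varphi(S)\triangleq S+S^2+S^3 .$$
Whenever the SINR level $\varphi(S)$ is achievable, one LP and a rounding step attain the level $S$. If $\varphi(S)$ is replaced by any fixed $T$ with $S\le T<\varphi(S)$, the task becomes NP-hard (Theorem 1). The case $T=S$ recovers the theorem of [1], now in the strong sense and at every fixed threshold. In terms of rate, the best polynomial-time approximation factor is exactly 3, unless P = NP (Corollary 1). A second cancellation stage already rules out every constant factor (Theorem 2).

Our algorithm starts from a relaxation in which each receiver loses its strongest interferer for free. This relaxation belongs to the framework of standard interference functions of Yates [6]. We solve it with the LP that Liu, Sun, Luo and Li [7] used for uplink base-station association. The new ingredients are the rounding step and the reductions.

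#### 2. PRELIMINARIES

We use the model of [1]. Let $\mathcal K\triangleq\{1,\dots,K\}$ with $K\ge2$. Link $k$ transmits with power $p_k\in[0,P_k]$. The gain from transmitter $\ell$ to receiver $k$ is $G_{\ell k}\ge0$, and the noise power is 1. All input data are rational and given in binary, with $G_{kk}>0$ and $P_k>0$. For $\ell\neq k$, we say that $k$ *hears* $\ell$ if $G_{\ell k}>0$. These pairs are the arcs of the *interference graph*.

Put $R_{mk}(p)\triangleq 1+\sum_{\ell\ne m,k}G_{\ell k}p_\ell$. Link $k$ is *served at level* $t$ if either
$$G_{kk}p_k\ge tR_{kk}(p),\tag{1}$$
or, for some $m\ne k$,
$$G_{mk}p_m\ge t\big(G_{kk}p_k+R_{mk}(p)\big)\quad\text{and}\quad G_{kk}p_k\ge tR_{mk}(p).\tag{2}$$
In (1), nothing is cancelled. In (2), signal $m$ is decoded and removed first. We denote by $t^\star$ the largest level at which one power vector serves all links. The *max-min rate* is $\log_2(1+t^\star)$. An algorithm approximates it within a factor $\rho$ if it returns powers and decoding choices whose common rate is at least $\rho^{-1}\log_2(1+t^\star)$.

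With *$q$-stage IC*, a receiver decodes up to $q$ interferers, one after another, and then its own signal. Each decoded signal must have SINR at least $t$ against the noise and all other signals not yet removed. We write $t_q^\star$ for the optimum, so that $t^\star=t_1^\star$.

Whatever receiver $k$ cancels, the noise and interference left to it amount to at least
$$I_k(p)\triangleq\min_{\mathcal M\subseteq\mathcal K\setminus\{k\},\ |\mathcal M|\le q}\Big(1+\sum_{\ell\notin\mathcal M\cup\{k\}}G_{\ell k}p_\ell\Big).\tag{3}$$
Call a level $T>0$ *admissible* if some $p$ within the budgets satisfies $G_{kk}p_k\ge TI_k(p)$ for all $k$. Every achievable level is admissible, and so is every positive level below an admissible one. With $P=(P_k)_{k\in\mathcal K}$, let
$$L\triangleq\min_k \frac{G_{kk}P_k}{R_{kk}(P)},\qquad U\triangleq\min_k G_{kk}P_k .$$
Then $L$ is admissible, and no level above $U$ is. The following lemma adapts [7, Lemma 1].

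**Lemma 1.** *For fixed $q$ and a given rational $T>0$, one can decide in polynomial time whether $T$ is admissible. If it is, one can find $\bar p$ within the budgets such that $G_{kk}\bar p_k=TI_k(\bar p)$ for all $k$.*

*Proof.* Maximize $\sum_k y_k$ subject to $0\le y_k\le P_k$ and $G_{kk}y_k\le TI_k(y)$ for all $k$. By (3), this is a feasible LP with $O(K^{q+1})$ constraints. Let $\bar p$ be an optimal solution. If $G_{kk}\bar p_k=TI_k(\bar p)$ for all $k$, then $T$ is admissible.

Conversely, let $p$ witness that $T$ is admissible, and note that $p>0$. Suppose that $\lambda=\max_k\bar p_k/p_k$ exceeds 1. At a maximizing index,
$$\lambda G_{kk}p_k=G_{kk}\bar p_k\le TI_k(\bar p)\le TI_k(\lambda p)<\lambda TI_k(p)\le\lambda G_{kk}p_k ,$$
where the noise term makes the middle inequality strict. This is impossible, so $\bar p\le p$.

Now suppose that $G_{kk}\bar p_k<TI_k(\bar p)$ for some $k$. Since $TI_k(\bar p)\le TI_k(p)\le G_{kk}P_k$, we have $\bar p_k<P_k$. All the functions (3) are nondecreasing, so a slight increase of $\bar p_k$ preserves every constraint. This contradicts optimality. ∎

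#### 3. APPROXIMATE MAX-MIN POWER CONTROL WITH SINGLE-STAGE INTERFERENCE CANCELLATION

In this section and the next, $q=1$. The vector $\bar p$ of Lemma 1 need not be a solution, because the interferer discarded in (3) may not be decodable. We repair it by lowering the powers. Define
$$\theta(S)\triangleq S+S^2,\qquad\text{so that}\qquad\varphi(S)=S\big(1+\theta(S)\big).$$
For a single receiver, two power values suffice.

**Lemma 2.** *Suppose that one interferer arrives with power $x$, and that the noise and all other interferers add up to at most $r$. If $x\ge\theta(S)r$, a desired signal of received power $Sr$ is served at level $S$. If $x\le\theta(S)r$, one of received power $\varphi(S)r$ is served at level $S$.*

*Proof.* In the first case $x\ge S(Sr+r)$, which gives (2). In the second case $\varphi(S)r\ge S(r+x)$, which gives (1). ∎

The difficulty is that the choice made for one link changes the value of $x$ at others. We show that the choices can always be made consistent.

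**Proposition 1.** *If $S>0$ is rational and $\varphi(S)$ is admissible, then powers that serve all links at level $S$ can be found in polynomial time.*

*Proof.* Write $\theta=\theta(S)$ and $\varphi=\varphi(S)$. Take $\bar p$ from Lemma 1 at level $\varphi$. Let $m(k)\ne k$ be a strongest interferer of receiver $k$ under $\bar p$, possibly of power zero. Then $I_k(\bar p)=R_{m(k)k}(\bar p)$. We look for powers of the form
$$p_k=z_k\bar p_k/\varphi,\qquad z_k\in[S,\varphi].$$
These respect the budgets, since $p\le\bar p$.

Measure the powers at receiver $k$ in units of $I_k(\bar p)$. The desired signal has power $z_k$, and signal $m(k)$ has power $c_kz_{m(k)}$, where
$$c_k\triangleq\frac{G_{m(k)k}\,\bar p_{m(k)}}{G_{kk}\,\bar p_k}.$$
Everything else adds up to at most 1. As $z_k\ge S$, link $k$ is served if
$$z_k\ge S(1+c_kz_{m(k)})\quad\text{or}\quad c_kz_{m(k)}\ge S(1+z_k).\tag{4}$$
Let $f_k(y)=S$ if $c_ky\ge\theta$, and $f_k(y)=\varphi$ otherwise. As in Lemma 2, the rule $z_k=f_k(z_{m(k)})$ ensures (4).

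Every component of the directed graph with arcs $k\to m(k)$ consists of one cycle and trees that lead into it. Once the cycle has been assigned values, the rule extends them to the trees. It therefore suffices to treat a cycle, say of length $n\ge2$.

On the set $\{S,\varphi\}$, each $f_k$ is nonincreasing, so it is either constant or swaps the two values. If some map on the cycle is constant, or if $n$ is even, the composition around the cycle has a fixed point. Propagating this fixed point satisfies the rule on the whole cycle.

In the remaining case, $n\ge3$ is odd and all maps on the cycle are swaps. Hence $c_kS<\theta\le c_k\varphi$ on the cycle. Choose a link $u$ of the cycle with the smallest $c_u$, and let $v=m(u)$ and $w=m(v)$. Set
$$z_v=y\triangleq\theta/c_u\in(S,\varphi].$$
Since $c_uz_v=\theta$, link $u$ satisfies (4) both with $z_u=S$ and with $z_u=\varphi$. From either choice, the rule determines the other $n-2$ links of the cycle, ending with $w$. All the maps are swaps, so we can obtain whichever value $z_w\in\{S,\varphi\}$ we wish. Only link $v$ is left, and it is enough to show that
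$$y\ge S(1+c_vS)\quad\text{or}\quad c_v\varphi\ge S(1+y).\tag{5}$$

Suppose that the second inequality fails, that is, $c_v<(1+y)/(1+\theta)$. If $y\le\theta$, then $c_v<1\le c_u$, contrary to the choice of $u$. Thus $y>\theta$, and both 1 and $c_v$ are smaller than $y/\theta$. It follows that
$$S(1+c_vS)<S(1+S)\,y/\theta=y ,$$
which proves (5). All steps use polynomially many operations on rationals of polynomial size. ∎

#### 4. COMPUTATIONAL COMPLEXITY

We now show that Proposition 1 cannot be improved at any level, unless P = NP. For fixed rationals $0<S\le T$, let $\mathrm{GAP}(S,T)$ be the problem of distinguishing networks with $t^\star\ge T$ from networks with $t^\star<S$.

**Theorem 1.** *Consider single-stage IC, and fix rationals $0<S\le T$.*

*(a) If $T\ge S+S^2+S^3$, then $\mathrm{GAP}(S,T)$ is solvable in polynomial time. When $t^\star\ge T$, the algorithm also returns a solution at level $S$.*

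*(b) If $T<S+S^2+S^3$, then $\mathrm{GAP}(S,T)$ is NP-hard. This holds even if all budgets equal 1, the interference graph is acyclic with bounded degree, and the gains belong to a finite set. The degree bound and the set depend only on $S$ and $T$.*

*Proof.* For (a), test whether $\varphi(S)$ is admissible. It is if $t^\star\ge T$, and whenever it is, Proposition 1 produces a solution at level $S$.

For (b), we reduce from 3-SAT with three distinct variables per clause and at most four occurrences of each variable, which is NP-complete [8]. Each variable is represented by a cascade of layers of links, all of which hear one control link. If the control signal is strong, it is cancelled everywhere, and level $T$ is reached with powers that roughly double from layer to layer. If it is weak, even level $S$ forces growth at a rate above 2. A cascade of constant depth then separates the two cases by any desired factor.

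*Constants.* Write $\theta=\theta(S)$, $\varphi=\varphi(S)$ and $F=\varphi(T)$. Since $T<\varphi$, there is an integer $N\ge2$ such that
$$\mu\triangleq 2\Big(1-\frac1N\Big)\frac{\varphi}{T}>2 .$$
Let $B=2F(1+F)$. Choose a rational $\Lambda>0$, and then an integer $h\ge1$, such that
$$S\min\{S,1\}\,\Lambda>B,\qquad \mu^{h-1}\varphi S\ge2^hT^2\Lambda^2 .\tag{6}$$
The second choice is possible because $\mu>2$. Finally, put $g_j=\theta\mu^{j-1}/(T\Lambda)$ for $j=1,\dots,h$.

*Construction.* All direct gains are 1. Cross gains that are not specified below are 0.

For each variable $X$, create a control link $u$ and $h$ layers of $N$ links. Every link of layer $j$ hears $u$ with gain $g_j$. If $j\ge2$, it also hears every link of layer $j-1$ with gain $2/(NT)$. Fix one link $w$ of layer $h$, and define the *signals* of the two literals as
$$s(X)=\frac{p_u}{T},\qquad s(\neg X)=\frac{p_w}{2^hT}.$$
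A receiver is said to hear $X$ if it hears $u$ with gain $1/T$, and to hear $\neg X$ if it hears $w$ with gain $1/(2^hT)$.

For each clause $\alpha\vee\beta\vee\gamma$, create two links $e$ and $e'$. Link $e$ hears $\alpha$ and $\beta$. Link $e'$ hears $\gamma$, and it hears $e$ with gain 1. The budget of $e'$ is $B$. All links other than the links $e'$ have a common budget $P_0$, which we fix below.

*If the formula is satisfiable, then $t^\star\ge T$.* Take a satisfying assignment. For a true variable $X$, set $p_u=T$. Give each layer in turn the least power that reaches level $T$ without cancellation. Then $s(X)=1$.

For a false variable $X$, give the links of layer $j$ the power $Tr_j$, where $r_j=2^j-1$. At such a link, the noise and the preceding layer contribute $1+2r_{j-1}=r_j$. Let $p_u$ be the least value with $p_u\ge T$ and $g_jp_u\ge\theta(T)r_j$ for all $j$. Link $u$ hears no interferer, so it is served at level $T$. By Lemma 2, so are all layers. Moreover, $s(\neg X)<1$. Thus every true literal has signal at most 1.

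Apply Lemma 2 at level $T$ to $e$ and then to $e'$, taking the stronger interferer as $x$ each time. This serves both links with
$$p_e\le F\big(1+\min\{s(\alpha),s(\beta)\}\big),\qquad p_{e'}\le F\big(1+\min\{p_e,s(\gamma)\}\big).$$
If $\gamma$ is true, then $p_{e'}\le2F\le B$. If $\alpha$ or $\beta$ is true, then $p_e\le2F$ and $p_{e'}\le F(1+2F)\le B$. All the powers used here belong to a finite set of rationals that depends only on $S$ and $T$. We let $P_0$ be its maximum.

*If $t^\star\ge S$, then the formula is satisfiable.* Fix powers and decoding choices that serve all links at level $S$. We claim that every variable satisfies
$$\max\{s(X),s(\neg X)\}\ge\Lambda.\tag{7}$$
Assume that $s(X)<\Lambda$, that is, $p_u<T\Lambda$, and put $x_j=g_jp_u$. For a link $k$ in a layer of $X$, let $\eta_k$ be the noise plus all uncancelled interference from links other than $u$. We prove by induction on $j$ that every link $k$ of layer $j$ has
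$$\theta\eta_k>x_j\qquad\text{and}\qquad p_k>\varphi x_j/\theta.\tag{8}$$

The first inequality implies the second. Indeed, if $k$ cancelled $u$, then (2) would give $p_k\ge S\eta_k$ and $x_j\ge S(p_k+\eta_k)\ge\theta\eta_k$, a contradiction. So $u$ is not cancelled, and
$$p_k\ge S(x_j+\eta_k)>S(1+1/\theta)\,x_j=\varphi x_j/\theta .$$

In layer 1 we have $\eta_k=1$ and $x_1<\theta$, so (8) holds. Suppose that it holds in layer $j<h$. A link $k$ of layer $j+1$ cancels at most one of the $N$ links of layer $j$. Therefore
$$\eta_k>(N-1)\cdot\frac{2}{NT}\cdot\frac{\varphi x_j}{\theta}=\frac{\mu x_j}{\theta}=\frac{x_{j+1}}{\theta},$$
which completes the induction. Using $p_u\ge S$ and (6), we obtain
$$p_w>\frac{\varphi x_h}{\theta}\ge\frac{\mu^{h-1}\varphi S}{T\Lambda}\ge2^hT\Lambda .$$
This proves (7).

Declare $X$ true if and only if $s(X)<\Lambda$. By (7), every false literal has signal at least $\Lambda$. Suppose that some clause has three false literals. Each of its two links leaves at least one interferer uncancelled. Hence $p_e\ge S\Lambda$, and by (6),
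$$p_{e'}\ge S\min\{S\Lambda,\Lambda\}>B .$$
This exceeds the budget of $e'$. The assignment therefore satisfies the formula.

The network has a constant number of links per variable and per clause. Its interference graph is acyclic and has bounded degree, and its gains and budgets come from a finite set. Replacing each $G_{\ell k}$ by $G_{\ell k}P_\ell$ gives an equivalent network with unit budgets. ∎

**Corollary 1.** *The following statements hold for single-stage IC.*

*(a) For every fixed rational $T>0$, deciding whether $t^\star\ge T$ is strongly NP-complete.*

*(b) The max-min rate can be approximated within a factor of 3 in polynomial time.*

*(c) It is NP-hard to approximate the max-min rate within any constant factor below 3, or the SINR $t^\star$ within any constant factor.*

*Proof.* (a) Hardness is the case $S=T$ of Theorem 1(b). Once the decoding choices are guessed, (1) and (2) form an LP, so the problem is in NP.

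(b) We bisect an interval $[S_-,S_+]$, keeping $\varphi(S_-)$ admissible and $\varphi(S_+)$ inadmissible. We may start from $S_-=S_0\triangleq\min\{L,1\}/3$ and $S_+=U$, because $\varphi(S_0)\le L$ and $\varphi(U)>U$. After polynomially many calls to Lemma 1, the length $\delta=S_+-S_-$ is at most $S_0/3$. Proposition 1 gives a solution at level $S=S_-$. Since $\delta\le\min\{S,1\}/3$,
$$\varphi(S+\delta)-\varphi(S)=\delta(1+\delta+\delta^2)+S\delta(2+3\delta)+3S^2\delta\le2S+S^2 .$$
Consequently,
$$1+t^\star<1+\varphi(S_+)\le1+3S+2S^2+S^3\le(1+S)^3 .$$

(c) Apply Theorem 1(b) with a large integer $S$ and $T=S^3$. As $S$ grows, $\log(1+T)/\log(1+S)$ tends to 3 and $T/S$ tends to infinity. Either kind of approximation algorithm would thus solve $\mathrm{GAP}(S,S^3)$ for a suitable fixed $S$. ∎

#### 5. MULTI-STAGE INTERFERENCE CANCELLATION

The rounding in Section 3 relies on each link carrying only one condition of the form (4). With two stages, a receiver can also constrain the power ratio of two other links, and many receivers can constrain the same pair. This makes the problem much harder to approximate.

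**Theorem 2.** *Fix $q\ge2$ and $\epsilon\in(0,1)$. With $q$-stage IC, the max-min rate can be approximated within $O(K)$ in polynomial time, and approximating it within $K^{1-\epsilon}$ is NP-hard. The hardness also holds for an unlimited number of stages. It uses exponentially large gains and budgets, with polynomially many bits.*

*Proof.* We begin with the algorithm. By repeated doubling from $L$, find an admissible $T$ with $t_q^\star\le2T$. Take $\bar p$ from Lemma 1, and let $\mathcal M_k$ attain the minimum in (3) at $\bar p$. Put
$$D=\frac{Kq(q+1)}2,\qquad\lambda=\max\big\{1,\lfloor T^{1/(2D+1)}\rfloor\big\},\qquad\tau=\min\{T,\lambda\}.$$
Considering $T<1$ and $T\ge1$ separately gives
$$T\lambda^{-2D}\ge\tau,\qquad 1+T\le(1+\tau)^{2D+2}.\tag{9}$$

We use powers $p_k=\lambda^{-2o_k}\bar p_k$ with $o_k\in\{0,\dots,D\}$. At every receiver $k$, we require any two nonzero signals from $\mathcal M_k\cup\{k\}$ to have a power ratio outside $(1/\lambda,\lambda)$. There are at most $D$ requirements. Each involves two exponents and, when one of them is fixed, excludes at most one value of the other. Hence the exponents can be chosen greedily.

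Receiver $k$ decodes the signals of $\mathcal M_k\cup\{k\}$ from the strongest downwards, and stops at its own. By (9), its own signal has power at least $\tau I_k(\bar p)$. A decoded signal of power $x$ therefore faces at most $q$ signals of power at most $x/\lambda$ each, and a remainder of at most $I_k(\bar p)\le x/\tau$. All links are thus served at level $\tau/(q+1)$. By (9) and the concavity of the logarithm,
$$\log(1+t_q^\star)\le2\log(1+T)\le4(D+1)(q+1)\log\Big(1+\frac{\tau}{q+1}\Big).$$
For fixed $q$, this factor is $O(K)$.

For the hardness, we reduce from graph 3-colorability, which is NP-complete [9]. Take a graph with $n$ vertices and an integer $d\ge1$, and now let $T=2^d$. Every vertex becomes a link with budget $2^{9d+2}$. For every edge $uv$ and every integer $i$ with $|i|\le3d$, add a test link with budget $T$. It hears $u$ with gain $2^{4d+1+i}$ and $v$ with gain $2^{4d+1}$. Both gains are at least $2T$. All direct gains are 1, and all other gains are 0.

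Given a proper coloring $\chi$ with values in $\{0,1,2\}$, set $p_v=2^{d+(4d+1)\chi(v)}$, and give the test links power $T$. The vertex links are served at level $T$. At a test link, the two interference powers $a\ge b$ satisfy
$$b\ge2T^2\ge T(T+1),\qquad a\ge2Tb\ge T(b+T+1).$$
Two cancellations therefore serve it at level $T$, and the max-min rate exceeds $d$.

Conversely, suppose that level 2 is achievable with any number of stages. Then $p_v\ge2$ for every vertex, so both interferers at a test link are stronger than its desired signal. Both must be decoded before it, and the first must be at least twice as strong as the second. Thus $|i+\log_2(p_u/p_v)|\ge1$ for all $|i|\le3d$, which forces $|\log_2(p_u/p_v)|\ge3d+1$. Since $1\le\log_2p_v<3(3d+1)$, the map
$$v\mapsto\big\lfloor(\log_2p_v)/(3d+1)\big\rfloor$$
is a proper 3-coloring. If the graph has none, the max-min rate is therefore below $\log_23<2$.

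The two cases differ by a factor above $d/2$, while $K\le5dn^2$. Choose $d=n^c$, where the integer $c$ satisfies $(c+2)(1-\epsilon)<c$. The reduction is then polynomial, and $d/2\ge K^{1-\epsilon}$ for all large $n$. ∎

#### 6. ILLUSTRATIVE EXAMPLE

The polynomial $\varphi$ already appears with three links and single-stage IC. Arrange the links in a ring, so that each receiver hears only the next transmitter. Let all nonzero gains be 1 and all budgets be $P_0$. The level $P_0$ is admissible, because (3) discards the only interferer.

At an achievable level $t$, every power is at least $t$. Any two links are neighbors on the ring, so by (1) and (2), any two powers $p\le p'$ satisfy $p'\ge t(1+p)$. The sorted powers are hence at least $t$, $t+t^2$ and $t+t^2+t^3$. These three values also serve all links, so $\varphi(t^\star)=P_0$. For $P_0=1110$, the optimum is $t^\star=10$, attained by the powers 10, 110 and 1110. Proposition 1 finds an optimal solution of this network.

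#### 7. CONCLUDING REMARKS

For single-stage IC, the curve $T=S+S^2+S^3$ separates the tractable SINR gaps from the NP-hard ones. Unless P = NP, the best approximation factor for the max-min rate is 3 with one cancellation stage, and nearly linear in $K$ with any larger fixed number of stages. As in [1], cancellation is assumed to be perfect. The algorithms apply to every gain matrix. The reductions, however, choose the gains freely, so better guarantees may be possible under geometric path loss.
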